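# When a Noisy Database Beats a Perfect One: Information Cascades with Many Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents who learn from a public record of earlier actions may cascade on a wrong choice. In the two-alternative model of Le, Subramanian and Berry, welfare is not monotone in the error rate of this record, but no error rate beats zero. We ask what happens with $K$ alternatives. One item is good, and each private signal names it with probability $p$ and otherwise names a uniformly random bad item. Let $K\to\infty$ with $p\to0$ and $p\sqrt K\to\infty$, and fix any error rate in $(0,1)$. If the prior probabilities are distinct but close enough to uniform, the probability of a correct cascade tends to one with the errors and to zero without them. For polynomially small $p$ and nearly uniform priors, we find a sharp threshold for arbitrary error rates. As the noise grows, the limiting welfare can switch between zero and one several times. We then let a planner garble each action according to the earlier records. For priors within a bounded factor of uniform, the optimal welfare is $K^{-1/\rho}+o(1)$, where $\rho$ is the likelihood ratio of a signal. Finally, in the first regime with a uniform prior and a fixed share of uninformed agents, the limiting welfare is strictly increasing in the error rate.

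**Index Terms**

Bayesian learning, information cascades, observation noise, many alternatives, sharp thresholds.

## I. Introduction

Picture an online store that lists many competing items, only one of which is good. Customers arrive one at a time, each with a weak private tip about which item that is. Each reads a public database of earlier purchases and then buys one item. Eventually the database outweighs any single tip, and all later customers buy the same thing. This is an *information cascade* [3], [4], and it may settle on a bad item.

Le, Subramanian and Berry [9] studied this situation with two alternatives, when each entry in the database is wrong with probability $\epsilon$. They found that long-run welfare is a sawtooth function of $\epsilon$, so that an operator who already has some noise may want more. The effect is limited, however. The error-free database is still the best one, and the error rate changes the probability of a correct cascade by less than $0.16$.

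In this paper we ask whether a noisy database can beat a perfect one when there are many items, and by how much. The gain turns out to be as large as it could be. Take a million items whose prior probabilities are distinct but within a factor $1.1$ of each other, and tips that are right $2\%$ of the time. With a perfect database, the cascade is correct with probability below $9\%$. If each entry is replaced by a random wrong item with probability $1/10$, it is correct with probability above $99\%$.

The reason is that a perfect record of a new purchase is worth a whole private signal. It puts the purchased item more than one signal ahead of every untried item with a lower prior, and nobody will ever buy those items. A noisy record is worth less than a signal. The other items then stay in contention long enough for the good one to be recorded twice.

### A. Contributions

Let $K$ be the number of items, $p$ the accuracy of a signal, and $\rho$ its likelihood ratio, which is about $pK$ when $p$ is small. Signals and errors are symmetric across items unless a planner chooses the errors.

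First, we give finite-$K$ bounds that separate the two databases. With distinct priors of bounded spread, the perfect database fails whenever $p\to0$. A fixed error rate that is large enough for the spread succeeds if also $p\sqrt K\to\infty$.

Second, we determine which error rates work when $\rho=K^{\alpha+o(1)}$, $0<\alpha<1$, and the spread of the prior is $K^{o(1)}$. The threshold compares $\ln K$ with the product of the cascade length of [9] and a ruin exponent. The small sawtooth of [9] becomes an alternation between zero and one, and no error rate works when $\alpha<1/2$.

Third, we allow any garbling of the current action that depends on the earlier records. We prove asymptotically matching bounds on the optimal welfare. For priors of bounded spread, it tends to one if and only if $\rho/\ln K\to\infty$.

Finally, we show that unequal priors are not essential. With a uniform prior and some uninformed agents, we compute the limiting welfare for every fixed error rate in the regime of our first result.

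Section II gives the model and Section III the belief updates. Sections IV–VII contain the four results in order, and Section VIII concludes. The longer proofs are in the appendices.

### B. Related work

We group earlier work by the way in which less information can produce better decisions.

First, information can be delayed, or some agents can be made to ignore it. Examples are Sgroi's guinea pigs [6], the recommendation policies of [8], and the revealers of [10]. In our model every agent is rational and sees the whole database, and nothing is stored for later release.

Second, the record can be corrupted. Smith and Sørensen [5] observed that noise destroys the *overturning principle*, by which a single contrary action reverses the public belief. Our mechanism is a consequence of this for many items. The closest work is [9], whose model is our case $K=2$ with a uniform prior. Poojary and Berry [11] treat errors caused by fake agents. Liu and Rahimian [13] obtain a similar non-monotonicity from privacy noise, and show that signal-dependent randomization can speed up learning from Gaussian signals. The models in [9], [11] and [13] all have two states.

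Third, slow learning can keep alternatives in use. Koh and Li [15] show that suitably noisy outcome signals can make learning approximately efficient, and they also study adaptive disclosure. Their exploration comes from heterogeneous tastes, and actions are observed exactly. Our agents have identical tastes and learn only from the records and their own signals.

Finally, several papers consider many alternatives without recording errors. Banerjee's model [3] has a continuum of options and uninformed agents, and it already shows the importance of tie-breaking and of an option being chosen twice. Learning with multiple states is studied in [12], [16], and herding on pairwise comparisons in [14]. We know of no earlier result on the value of observation noise as the number of alternatives grows.

Two of our tools are classical. The exponent in Section V is a Cramér–Lundberg coefficient [7], and the policy in Section VI is a sequential elimination scheme in the spirit of [2].

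## II. Model

There are $K\ge2$ items, of which exactly one, $V$, is good. Its prior satisfies $\pi_1\ge\dots\ge\pi_K>0$, and we call $R=\pi_1/\pi_K$ the *spread*. Agents $n=1,2,\dots$ each buy one item $A_n$, and earn $1$ if $A_n=V$ and $0$ otherwise.

Given $V$, the private signals $S_n$ are independent. Each equals $V$ with probability $p\in(1/K,1)$ and is otherwise uniform over the bad items. Put

$$\rho=\frac{p(K-1)}{1-p},\qquad\text{so that}\qquad p=\frac{\rho}{K-1+\rho}.$$

We assume throughout that $R\le\rho$, which says that the first agent follows her signal.

The action $A_n$ produces a record $O_n$ in a common database. Independently for each $n$, the record equals $A_n$ with probability $1-\epsilon$ and is otherwise uniform over the other items. Here $0\le\epsilon<1-1/K$.

Agent $n$ knows the model, sees $S_n$ and $\mathcal H_{n-1}=(O_1,\dots,O_{n-1})$, and maximizes her expected payoff. As in [9], she follows her signal whenever that is optimal. Otherwise she buys the optimal item of lowest index.

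Her *welfare* is $Q_n=\mathbb P[A_n=V]$. This is nondecreasing in $n$, because each agent could apply her predecessor's rule to her own signal. The *asymptotic welfare* is $Q=\lim_n Q_n$.

In limits as $K\to\infty$, all parameters may depend on $K$. We write "w.h.p." for "with probability tending to one."

## III. Bayesian updates and cascades

### A. Live and dead items

We represent the public belief by weights $W_i$ proportional to $\mathbb P[V=i\mid\mathcal H_n]$, starting from $W_i=\pi_i$.

**Definition 1.** *The* leader *is the item of lowest index among those of largest weight. Item $i$ is* live *if $\rho W_i\ge\max_jW_j$, and* dead *otherwise. A live item other than the leader is a* challenger. *The* pool *consists of the leader and all dead items.*

A signal multiplies the weight of the item it names by $\rho$. So an agent buys $S_n$ if it is live, and buys the leader otherwise. Let the *cell* $C_j$ be the set of signals that lead to buying $j$. It is $\{j\}$ for a challenger, the pool for the leader, and empty for a dead item. Define

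$$b=\frac{\epsilon(K-1+\rho)}{K-1-K\epsilon},\qquad r=\frac{b+\rho}{b+1}.$$

As $\epsilon$ increases over its range, $r$ decreases from $\rho$ towards $1$.

**Lemma 1.** *The next record has the law*

$$\mathbb P[O_n=j\mid V=i,\mathcal H_{n-1}]=\frac{b+|C_j|+(\rho-1)\mathbf 1\{i\in C_j\}}{K(b+1)+\rho-1}.\tag{1}$$

*Hence a record of $j$ multiplies the weights in $C_j$ by $1+(\rho-1)/(b+|C_j|)$ and leaves the others unchanged. For a cell of size one this factor is $r$.*

*Proof.* The action is $j$ with probability $x=(|C_j|+(\rho-1)\mathbf 1\{i\in C_j\})/(K-1+\rho)$. The record is $j$ with probability $\frac{\epsilon}{K-1}+(1-\frac{K\epsilon}{K-1})x$, which is (1). The update is Bayes' rule. □

### B. Cascading properties

An agent ignores her signal exactly when the leader is the only live item. This is a *cascade*.

**Property 1.** *Dead items stay dead, and a cascade starts almost surely. Thus $Q$ is the probability that $V$ never dies, which is the probability of a correct cascade.*

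*Proof.* At each step a dead item receives the same factor as the current leader, so it stays dead. A fixed number of consecutive records of the leader kills every challenger. By (1), the probability of such a run is bounded below uniformly over histories. □

**Property 2.** *Let $\tau$ be a stopping time of the records, and let $\hat V$ be a guess based on $\mathcal H_\tau$. Then $Q_{n+1}\ge\mathbb P[\tau\le n,\ \hat V=V]$.*

This holds because agent $n+1$ could buy $\hat V$.

### C. A continuous-time description

For the longer proofs we let agents arrive according to an independent Poisson process. This changes neither the beliefs nor $Q$. By (1), a bad challenger is then recorded at some rate $\mu$, which we are free to choose, and a good challenger at rate $\mu r$. Put $\beta=\mu(r-1)$.

Given $V$, we construct the weights as follows. Each item $i$ has an independent Poisson *clock* $N_i$, of rate $\mu r$ if $i=V$ and $\mu$ otherwise. A ring of $N_i$ multiplies $W_i$ by $r$ if $i$ is a challenger, and is ignored otherwise.

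Records of the leader come from a separate source. If the pool has size $m$, put

$$\nu=\mu\,\frac{b+m}{b+1}\ge\mu.$$

These records arrive at rate $\nu+\beta$ if $V$ is in the pool and at rate $\nu$ otherwise. Each multiplies the weights in the pool by $1+\beta/\nu$. Records of dead items have no effect.

## IV. A perfect database versus a noisy one

**Theorem 1.**

1) *If $\epsilon=0$ and the $\pi_i$ are distinct, then*
$$Q\le R\left(\frac2K+\frac{p}{1-p}\ln\frac1p\right).$$

2) *For any $\epsilon$ and any integer $h\ge1$ with $Rr^{h-1}\le\rho$,*
$$Q_{n+1}\ge1-K\binom{2h-1}{h}r^{-h}-\mathbb P\big[\mathrm{Bin}(n,(1-\epsilon)p)<h\big].$$
*In particular, $Q\ge1-K\binom{2h-1}{h}r^{-h}$.*

*Proof.* 1) Condition on $V=v\ge3$. Consider the first agent whose signal lies in $J=\{2,\dots,v\}$, and call her signal $j$.

Before she acts, and as long as $v$ is live, every $i\in J$ is a challenger of weight $\pi_i$. This follows by induction. Such an item is live because $\pi_i\ge\pi_v$, and it does not lead because $W_1\ge\pi_1>\pi_i$. Its weight therefore changes only when a signal names it.

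So if $j<v$ and $v$ is still live, her purchase gives $W_j=\rho\pi_j>\rho W_v$ and kills $v$. Hence $v$ survives with probability at most $\mathbb P[j=v\mid V=v]=\rho/(\rho+v-2)$. Since $\pi_v\le R/K$,

$$Q\le\frac RK\Big(2+\sum_{v=3}^K\frac{\rho}{\rho+v-2}\Big)\le\frac RK\Big(2+\rho\ln\frac1p\Big).$$

Finally, $\rho/K\le p/(1-p)$.

2) Until some item has $h$ records, any two weights differ by a factor of at most $Rr^{h-1}\le\rho$. All items are then live, and every agent follows her signal. Up to that time the records agree with a sequence that is i.i.d. given $V$. In this sequence $V$ has probability at least $(1-\epsilon)p$ and is $r$ times as likely as any other item.

Let $\hat V$ be the first item to collect $h$ records. A bad item $i$ does so before $V$ only if at least $h$ of the first $2h-1$ terms lying in $\{i,V\}$ equal $i$. This has probability at most $\binom{2h-1}{h}(1+r)^{-h}$. A union bound and Property 2 finish the proof. □

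**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $1<R_0<1/(1-\epsilon)$. Let $K\to\infty$ with $p\to0$ and $p\sqrt K\to\infty$, and with distinct priors of spread at most $R_0$. Then $Q\to0$ for the perfect database, while $Q\to1$ at error rate $\epsilon$. In the latter case $Q_n\to1$ as soon as $np\to\infty$.*

*Proof.* We have $b\to\epsilon/(1-\epsilon)$ and $r\sim(1-\epsilon)\rho\sim(1-\epsilon)pK$. So $h=2$ is allowed for large $K$, and $3K/r^2\to0$. □

In the example of Section I, $\rho\approx20408$ and $r\approx18330$. Theorem 1 gives $Q<0.088$ without errors and $Q>0.991$ with them.

Part 1) does need the priors to differ. With an exactly uniform prior, part 2) applies to $\epsilon=0$ with $h=2$, because indifferent agents keep following their signals. This success is fragile. An arbitrarily small perturbation of the prior destroys it, and so does any fixed share of uninformed agents (Section VII).

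## V. Which error rates work?

Let $s=\ln r$, and define

$$k=\Big\lfloor\frac{\ln\rho}{s}\Big\rfloor+1,\qquad k_R=\Big\lfloor\frac{\ln(\rho/R)}{s}\Big\rfloor+1.$$

Thus $k$ is the lead in records that outweighs one signal. For $K=2$ it is the cascade length of [9]. For a uniform prior, $k_R=k$.

Let $\lambda$ be the positive solution of

$$e^\lambda-1=r\lambda.\tag{2}$$

Equivalently, $s=\ln\int_0^1e^{\lambda u}\,du$. This is a strictly convex function of $\lambda$ that vanishes at $0$. It follows that $\gamma=\lambda/s$ decreases continuously from $2$ to $1$ as $s$ goes from $0$ to $\infty$.

The next theorem says that a database can screen about $e^{k\lambda}$ items.

**Theorem 2.** *Let $K\to\infty$ with $\rho=K^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$, with $R=K^{o(1)}$, and with any sequence of error rates.*

1) *If $\liminf k_R\lambda/\ln K>1$, then $Q\to1$.*

2) *If $\limsup k\lambda/\ln K<1$, then $Q\to0$.*

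By passing to subsequences, it is enough to treat the case $s\to\infty$ and the case where $s$ has a finite limit. These are done in Appendices A and B. The main difficulty is that the items do not race independently. Dead items drop out, and evidence about the leader is diluted by the agents who copy it.

**Corollary 2.** *Under the assumptions of Theorem 2:*

1) *If $\alpha<1/2$, then $Q\to0$ for every sequence of error rates.*

2) *If $\alpha>1/2$ and $1-\epsilon=K^{-\theta}$ with $\alpha<\theta<1$, then $Q\to1$.*

3) *Let $1-\epsilon=K^{-\theta}$ with $0<\theta<\alpha$. Then $Q\to0$ if some integer multiple of $\alpha-\theta$ lies in $(\alpha,1)$, and $Q\to1$ if none lies in $[\alpha,1]$.*

*Proof.* 1) We have $ks\le\ln\rho+s\le2\ln\rho$. If $s\to\infty$, then $\lambda\sim s$. If $s$ is bounded, then $k\lambda\le2ks\le2\ln\rho+O(1)$. Hence $\limsup k\lambda/\ln K\le2\alpha$.

2) Here $b=K^{\theta+o(1)}$, so $s\to0$ and $k_R\lambda\sim2\alpha\ln K$.

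3) Here $\lambda\sim s\sim(\alpha-\theta)\ln K$. Let $j$ be the least integer with $j(\alpha-\theta)>\alpha$. For large $K$ we have $k\le j$. We also have $k_R=j$ unless $\alpha$ is a multiple of $\alpha-\theta$. Now apply Theorem 2. □

Table I shows an example. The number of alternations grows without bound as $\alpha\to1$. In the last column, almost every record is wrong, yet the cascade is correct w.h.p.

| $\theta$ | $(0,\frac15)$ | $(\frac15,\frac7{20})$ | $(\frac7{20},\frac{11}{30})$ | $(\frac{11}{30},\frac7{10})$ | $(\frac7{10},1)$ |
|---|---|---|---|---|---|
| $\lim Q$ | 1 | 0 | 1 | 0 | 1 |

Table I: Limiting welfare for $p=K^{-0.3}$ and $1-\epsilon=K^{-\theta}$. Noise increases to the right.

## VI. Noise chosen by a planner

The planner in [9] adds errors at a constant rate. We now give her more freedom.

**Definition 2.** *A* noise policy *selects, as a function of $\mathcal H_{n-1}$, a channel from actions to a finite alphabet. The record $O_n$ is the output of this channel on input $A_n$, drawn with fresh randomness. The agents know the policy. Let $Q^*$ be the supremum of $Q$ over all noise policies.*

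Welfare is still nondecreasing in $n$, and Property 2 still holds.

**Theorem 3.** *For all $K\ge2$, $\rho>1$ and $R\le\rho$,*

$$\frac{\rho-R}{\rho-1}\prod_{j=1}^{K-1}\frac{j\rho}{j\rho+1}\ \le\ Q^*\ \le\ p^{1/\rho}.\tag{3}$$

*If $K\to\infty$ with $R$ bounded, then $Q^*=K^{-1/\rho}+o(1)$, uniformly in $\rho$.*

*Proof.* *Upper bound.* Let $a(i)$ be the action taken on signal $i$, and let $w(o\mid\cdot)$ be the current channel. By Bayes' rule, we may take an output $o$ to multiply $W_i$ by

$$1+(\rho-1)z_i,\qquad z_i=\frac{w(o\mid a(i))}{\sum_jw(o\mid a(j))}.$$

The vector $z$ is a probability vector that is constant on the pool. In particular, dead items stay dead.

Let $\mathcal L_n$ be the set of live items after $n$ records. We claim that

$$\Phi_n=\mathbb P[V\in\mathcal L_n\mid\mathcal H_n]\,\big(|\mathcal L_n|+\rho-1\big)^{-1/\rho}$$

is a supermartingale. Put $m=|\mathcal L_n|$, $m'=|\mathcal L_{n+1}|$ and $x=(m+\rho-1)/(m'+\rho-1)$. Scale the weights so that the live ones lie in $[1/\rho,1]$ before the update.

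After the update, the $m'$ survivors weigh at most $m'+\rho-1$ in total. The newly dead items weigh at least $(m-m')/\rho$. So the survivors' share of the weight of $\mathcal L_n$ is at most

$$\frac1{1+(x-1)/\rho}\le x^{-1/\rho},$$

by concavity of $x^{1/\rho}$. Hence

$$\Phi_{n+1}\le\mathbb P[V\in\mathcal L_n\mid\mathcal H_{n+1}]\,(m+\rho-1)^{-1/\rho},$$

and the claim follows.

Now fix $n$, and modify the policy to record actions perfectly from time $n$ on. This leaves $Q_n$ unchanged. By the proof of Property 1, it leads almost surely to a single live item. Since welfare is nondecreasing,

$$Q_n\le\rho^{1/\rho}\,\mathbb E[\Phi_\infty]\le\rho^{1/\rho}\Phi_0=p^{1/\rho}.$$

*Lower bound.* Let $i$ be a challenger. The event $A_n=i$ has probability $p$ if $V=i$, and $p/\rho$ for every other value of $V$. Reporting only whether it occurred multiplies $W_i$, relative to all other weights, by $\rho$ or by $d_0=(1-p)/(1-p/\rho)<1$. A binary channel applied to this report can produce any pair of factors $u,d$ with $d_0\le d<1<u\le\rho$. This is the comparison of binary experiments [1]. We keep the other weights fixed.

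Suppose that all weights are at most $y$, and that $W_i=x\in[y/\rho,y)$. A *trial of $i$ with target $y$* repeats such reports with

$$u=y/W_i,\qquad d=\max\{d_0,\ y/(\rho W_i)\},$$

until $W_i=y$ (a pass) or $W_i=y/\rho$ (a failure). Item $i$ remains a challenger until the trial ends, which takes a bounded number of steps. If $i$ is bad, $W_i$ is a martingale, so it passes with probability $(x-y/\rho)/(y-y/\rho)$. If $i$ is good, the probability is $y/x$ times this, namely

$$\frac{\rho-y/x}{\rho-1}.\tag{4}$$

In stage $0$, try every item with $\pi_i<\pi_1$, using target $\pi_1$. Call the items that now have weight $\pi_1$ *candidates*. By (4), $V$ is a candidate with probability at least $(\rho-R)/(\rho-1)$.

Fix $0<\delta<\rho-1$. In stage $j\ge1$, try each candidate once with target $\pi_1(1+\delta)^j$, and drop those that fail. Stop as soon as one candidate is left, and let $\hat V$ be that candidate. The leader never has to be tried. Indeed, if some candidate has passed in this stage, every untried candidate is a challenger. If none has, there are at least two untried candidates, and one of them is a challenger.

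Given $V$, these trials are independent. The good item passes each with probability $1-\delta/(\rho-1)$, and a bad item with that probability divided by $1+\delta$. We may therefore draw in advance the geometric number $T_i$ of stages that item $i$ would pass. If $V$ is a candidate and $T_V>T_i$ for all $i\ne V$, then $\hat V=V$.

As $\delta\to0$, the variables $\delta T_i/(\rho-1)$ converge in law to independent exponentials, of rate $1$ for $V$ and rate $\rho$ for the others. By memorylessness, the one for $V$ is the largest with probability $\prod_{j<K}j\rho/(j\rho+1)$. Property 2 now gives the lower bound.

*Asymptotics.* The product in (3) is at least $(eK)^{-1/\rho}$, and $p\le\rho/K$. If $\rho\to\infty$, it follows that $Q^*=(1+o(1))K^{-1/\rho}$. If $\rho$ is bounded, both $Q^*$ and $K^{-1/\rho}$ tend to zero. □

Theorem 3 also bears on the comparison between noise and guinea pigs in [9]. Enough guinea pigs bring $Q$ close to one for any $K$ and $\rho$. For priors of bounded spread, noise can do the same as $K\to\infty$ exactly when $\rho/\ln K\to\infty$.

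## VII. Uninformed agents

As in [3], suppose that each agent independently receives no signal with probability $\phi$, and that others cannot see this. Such an agent buys the leader. We return to errors at a constant rate.

**Theorem 4.** *Fix $\phi\in(0,1)$ and $\epsilon\in[0,1)$, and let the prior be uniform. If $K\to\infty$ with $p\to0$ and $p\sqrt K\to\infty$, then*

$$Q\to\frac{\epsilon}{\epsilon+(1-\phi)(1-\epsilon)}.$$

The proof is in Appendix C. The limit increases strictly from $0$ towards $1$ as $\epsilon$ grows. For small $\phi$, the probability that the cascade is right is approximately the probability that a record is wrong.

## VIII. Conclusions and future work

With two alternatives, recording errors have a modest effect on a cascade. With many, they can decide whether the good item is found at all. For distinct priors of bounded spread, a perfect database fails whenever $p\to0$. On the polynomial scale, symmetric errors move the threshold to $p=K^{-1/2}$. Errors that adapt to the public record move it to $p$ of order $(\ln K)/K$.

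We have not determined the welfare at the boundary of Theorem 2, or the best performance of a fixed but asymmetric channel. Markets with several good items are a further open direction.

## Appendix A: Proof of Theorem 2 when $s\to\infty$

Write $L=\ln K$. In this case $\lambda\sim s$.

**Part 1).** Theorem 1 with $h=k_R$ gives $1-Q\le\exp(L-k_R(s-\ln4))\to0$.

**Part 2).** Fix $\eta>0$ with $ks\le(1-4\eta)L$ for large $K$. Use the clocks of Section III-C with $\mu=1/r$, so that the good clock has rate $1$. Since $\mathbb P[V\le K^{1-\eta}]\le RK^{-\eta}\to0$, we may condition on $V=v>K^{1-\eta}$.

For $i<v$, let $\tau_i$ be the first time that $N_i-N_v$ equals $k$ or $-1$. Define

$$E_i=\{N_i(\tau_i)-N_v(\tau_i)=k,\ \ \tau_i\le k,\ \ N_v(\tau_i)\le\eta k\}.$$

We first show that many of these events occur. Let $\tilde{\mathbb P}$ be the law under which $N_i$ has rate $s$. Under it, $N_i-N_v$ reaches $-1$ with probability at most $1/s$. By Wald's identity, $\tilde{\mathbb E}N_v(\tau_i)=\tilde{\mathbb E}\tau_i\le k/(s-1)$. Markov's inequality gives $\tilde{\mathbb P}[E_i]\to1$. So w.h.p. the clock $N_v$ satisfies $\tilde{\mathbb P}[E_i\mid N_v]\ge1/2$, a condition that does not depend on $i$.

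On $E_i$, the density of $\mathbb P$ with respect to $\tilde{\mathbb P}$ at time $\tau_i$ is

$$(rs)^{-N_i(\tau_i)}e^{(s-1/r)\tau_i}\ge e^{-(1+\eta)k(s+\ln s)}\ge K^{-1+2\eta}$$

for large $K$. The events $E_i$ are independent given $N_v$, so w.h.p. at least $K^\eta/4$ of them occur.

Call a ring of a bad item's clock *lost* if that item is the leader when it occurs. There is one leader at a time, so the expected number of lost rings in $[0,k]$ is at most $k/r\le L$. Hence w.h.p. some $i<v$ satisfies $E_i$ and loses no ring in $[0,k]$.

Suppose that $v$ is live throughout $[0,\tau_i]$. We claim that on this interval

$$W_v=\pi_vr^{N_v},\qquad W_i\ge\pi_ir^{N_i}.$$

While these relations hold, $W_i\ge W_v$. So $i$ is live, and $v$ is a challenger because $i<v$. Every ring of either clock then counts, and the relations survive the next jump.

At time $\tau_i$ they give $W_i/W_v\ge r^k>\rho$, a contradiction. Thus $V$ dies w.h.p. □

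## Appendix B: Proof of Theorem 2 when $s$ has a finite limit

Now $r$ is bounded and $\gamma$ tends to some $\gamma_0\in(1,2]$. With $L=\ln K$, both $k\lambda/L$ and $k_R\lambda/L$ tend to $\alpha\gamma_0$. Note also that $\ln(\rho R^{\pm1})=(\alpha+o(1))L$.

**Preliminaries.** Use Section III-C with $\mu=1/s^2$, and put

$$x_i(t)=\ln\frac{W_i(t)}{\pi_i}-\beta t,\qquad\psi(u)=\mu(r^u-1)-u\beta,\qquad I=\psi'(1)=\mu rs-\beta.$$

Then $\psi(0)=\psi(1)=0$ and $\psi''(u)=r^u$, so $1/2\le I\le r/2$. Equation (2) says that $\psi(\gamma)=\gamma I$.

For $\nu\ge\mu$, let $\sigma_\nu=\ln(1+\beta/\nu)$. A challenger corresponds to $\nu=\mu$ and $\sigma_\mu=s$. For $u\ge1$,

$$\nu(e^{u\sigma_\nu}-1)-u\beta\le\psi(u),\tag{5}$$

$$\nu\sigma_\nu\ge\mu s,\qquad0\le(\nu+\beta)\sigma_\nu-\beta\le I,\qquad(\nu+\beta)\sigma_\nu^2\le r.\tag{6}$$

To check these, put $z=\beta/\nu\le r-1$. The functions $((1+z)^u-1)/z$ and $(1+z)\ln(1+z)/z$ are nondecreasing, while $\ln(1+z)/z$ is decreasing.

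Let $\zeta_i$ be the time at which item $i$ dies, and let $\zeta=\zeta_V$. Two live items never share a cell. So for a bad item $i$, (5) shows that $\exp(ux_i(t)-\psi(u)t)$, stopped at $\zeta\wedge\zeta_i$, is a supermartingale. Fix $\eta>0$. By the maximal inequality and a union bound, for each $u\ge1$, with probability at least $1-K^{-\eta}$,

$$x_i(t)\le\frac{(1+\eta)L+\psi(u)t}{u}\quad\text{for all }i\ne V\text{ and }t\le\zeta\wedge\zeta_i.\tag{7}$$

By (6), the drift of $x_V$ lies in $[0,I]$, and it equals $I$ when $V$ is a challenger. Its martingale part has variance at most $rt$. Let $\Lambda(t)$ be the time that $V$ has spent as leader by time $t$. For any $T=O(L)$, Doob's inequality gives w.h.p.

$$I\big(t-\Lambda(t)\big)-\eta L\le x_V(t)\le It+\eta L\quad\text{for }t\le T\wedge\zeta.\tag{8}$$

**Part 1).** Here $\alpha\gamma_0>1$. Choose $\eta$ with $1/\gamma_0+4\eta<\alpha$, and put $T=3L/I$. Let $q_i(t)$ be the public posterior probability of item $i$, and let $\tau$ be the first time that $q_V\ge\rho^{-1/2}$.

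Before $\tau$, the good item is rarely the leader. Indeed, if $\ell$ is the leader at time $t$, conditioning on the records gives

$$\mathbb P\big[V=\ell,\ q_\ell(t)<\rho^{-1/2}\big]=\mathbb E\big[q_\ell(t)\,\mathbf 1\{q_\ell(t)<\rho^{-1/2}\}\big]\le\rho^{-1/2}.$$

Thus $\mathbb E\Lambda(T\wedge\tau)\le T\rho^{-1/2}\to0$. By (8), w.h.p.

$$x_V(t)\ge It-2\eta L\quad\text{for }t\le T\wedge\tau\wedge\zeta.\tag{9}$$

Assume (9), and assume (7) for $u=1$ and $u=\gamma$. There are three cases.

a) Suppose $\zeta\le T\wedge\tau$. The leader $i$ at time $\zeta$ is a live bad item with $x_i-x_V>\ln(\rho/R)$. But (7) with $u=\gamma$ and (9) give $x_i-x_V\le(1/\gamma+3\eta)L$. This is impossible for large $K$.

b) Suppose $T<\tau\wedge\zeta$. By (7) with $u=1$ and (9), a bad item $i$ that is live at time $T$ would have $x_V-x_i\ge(2-3\eta)L>\ln(\rho R)$. That would make it dead. So no bad item is live, and a correct cascade has started.

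c) Otherwise $\tau<\zeta$. Given $V$, the process $1/q_V=\sum_iW_i/W_V$ is a nonnegative martingale. It is at most $\rho^{1/2}$ at time $\tau$, and it must exceed $\rho$ for $V$ to die. Hence $\mathbb P[\tau<\zeta<\infty]\le\rho^{-1/2}$.

Together these give $Q\to1$.

**Part 2).** Here $\alpha\gamma_0<1$. Let $g=\psi'(\gamma)$, so that $\gamma-1\le g-I\le r^2$. Fix $\alpha'$ with $\alpha<\alpha'<1/\gamma_0$, and put $T=\alpha'L/(g-I)=O(L)$. Fix $\delta>0$ with $\delta\psi(8/\alpha)\le1$ for all $K$. Then choose $\eta>0$ so small that

$$\eta<\alpha/4,\qquad3\eta<(\gamma_0-1)\delta,\qquad\alpha'-2\eta>\alpha,\qquad\gamma_0(\alpha'+\eta)<1.$$

We first find a bad item whose clock runs fast. Let $y_i(t)=sN_i(t)-\beta t$. Call a bad item $i$ *fast* if $|y_i(t)-gt|\le\eta L/2$ on $[0,T]$.

If $N_i$ had rate $\mu r^\gamma$, then $y_i(t)$ would have mean $gt$ and variance $r^\gamma t$. By Doob's inequality, $i$ would be fast with probability at least $1/2$ for large $K$. On that event, the density of the true law with respect to this tilted law is

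$$e^{-\gamma y_i(T)+\psi(\gamma)T}\ge K^{-\gamma(\alpha'+\eta)}.$$

The $K-1$ bad clocks are independent, so w.h.p. some bad item is fast.

Next we compare weights with clocks. For a bad item $i$, up to time $\zeta\wedge\zeta_i$, the difference $x_i-y_i$ changes only while $i$ is the leader. It then jumps by $\sigma_\nu$ at rate $\nu$ and by $-s$ at rate $\mu$. By (6), its drift is nonnegative, and its martingale part gains variance at rate at most $r+1$.

There is one leader at a time, so these variances, summed over $i$, are at most $(r+1)T$ at time $T$. By Doob's inequality and a union bound, except with probability $4(r+1)T/(\eta L)^2\to0$,

$$x_i(t)\ge y_i(t)-\eta L/2\quad\text{for all }i\ne V\text{ and }t\le T\wedge\zeta\wedge\zeta_i.\tag{10}$$

Assume (8), (10), and (7) with $u=8/\alpha$. Let $i$ be fast, and suppose that $\zeta>T$. Then

$$x_i(t)\ge gt-\eta L,\qquad x_i(t)-x_V(t)\ge(g-I)t-2\eta L\qquad\text{for }t\le T\wedge\zeta_i.\tag{11}$$

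We claim that $i$ cannot die at any time $t\le T$, for large $K$.

a) If $t\ge\delta L$, then (11) gives $x_i-x_V\ge\eta L>\ln R$. So $W_i\ge W_V$, and $i$ is live because $V$ is.

b) If $t<\delta L$, let $j$ be the leader at time $t$. If $j=V$, then $x_j-x_i\le2\eta L$ by (11). If $j$ is bad, then $x_j-x_i\le(3\alpha/8+\eta)L$ by (7) and (11). Both bounds are below $\ln(\rho/R)$, so $i$ is live.

Thus (11) holds at time $T$, where it gives $x_i-x_V\ge(\alpha'-2\eta)L>\ln(\rho R)$. So $V$ is dead at time $T$, contrary to our supposition. Hence $Q\to0$. □

## Appendix C: Proof of Theorem 4

With uninformed agents, the calculation in Lemma 1 changes in two ways, apart from its normalizing constant. The number $b$ is divided by $1-\phi$, and the size of the pool is increased by $\phi(K-1+\rho)/(1-\phi)$. With $r$ and $\nu$ redefined accordingly, the rest of Section III holds as before. We now have

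$$b\to b_0=\frac{\epsilon}{(1-\phi)(1-\epsilon)},\qquad\frac\rho r\to1+b_0,\qquad\frac Kr\to\infty,\qquad\frac K{r^2}\to0.$$

Start all weights at $1$ and take $\mu=1/r$. Then $\beta\to1$, and $\nu\to\infty$ uniformly over pools because $p\to0$.

Let $G(t)$ be the product of the factors applied to the pool up to time $t$. The drift of $\ln G$ tends uniformly to $1$, and its variance rate tends uniformly to $0$. By Doob's inequality, $\ln G(t)-t\to0$ in probability, uniformly on bounded intervals.

Let $t_1<t_2$ be the first two rings of $N_V$. Their law does not depend on $K$, and $t_1$ is exponential with mean $1$. W.h.p. $V\ne1$, the clock $N_1$ does not ring before $t_2$, and no bad clock rings twice before $t_2$. The first ring of a bad clock occurs at a time $t_0$ that tends to $0$ in probability, so w.h.p. $t_0<t_1$.

Until $t_0$, item $1$ leads with weight $1+o(1)$ and all items are live. At $t_0$ the largest weight becomes $r$. Each later ring before $t_2$ is either ignored or lifts a challenger from weight $1$ to weight $r$. Neither changes the largest weight. So on $[t_0,t_2)$ the largest weight is

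$$r\,G(t)/G(t_0)=re^{t+o(1)}.$$

Therefore $V$ survives until $t_1$ exactly when $re^{t_1+o(1)}\le\rho$. The probability of this tends to

$$\mathbb P[t_1\le\ln(1+b_0)]=\frac{b_0}{1+b_0}.$$

By Property 1, $\limsup Q\le b_0/(1+b_0)$.

If $V$ survives until $t_1$, its weight becomes $r$. On $[t_1,t_2)$ this is w.h.p. strictly below the largest weight, but within a factor $e^{t_2+o(1)}<\rho$ of it. So $V$ remains a challenger, and at time $t_2$ it becomes the first item to be recorded twice as a challenger. The first such item can be identified from the records. By Property 2, $\liminf Q\ge b_0/(1+b_0)$.

Substituting the value of $b_0$ gives the stated limit. □
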